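\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,array}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\title{A Short Proof of the Sparse Hanson--Wright Inequality for Bilinear Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

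\begin{abstract}
\noindent
We give a short, self-contained proof of the Hanson--Wright inequality of Park, Wang and Lim for sparse bilinear forms in dependent pairs of sub-Gaussian variables. A single comparison, applied one index at a time, removes the dependence within pairs and disposes of the diagonal. What remains is bounded by a determinant that is affine in each Bernoulli variable, so its expectation can be read off exactly. No decoupling inequality or earlier concentration theorem is used. The constant is explicit, and the same proof covers bounded multiplicative errors.

\vskip0.5cm
\noindent{\bf Keywords:} Bilinear form; concentration inequality; determinant; Lindeberg replacement; missing data.
\end{abstract}

\section{Introduction}

Consider $n$ independent pairs $(Z_{1j},Z_{2j})$ of centered sub-Gaussian variables and, independently of them, $n$ independent pairs $(\gamma_{1j},\gamma_{2j})$ of Bernoulli variables, called selectors. The two members of a pair may depend on each other in any way. Collect the variables in vectors $\bZ_1,\bZ_2,\bgamma_1,\bgamma_2\in\mathbb{R}^n$ and write $*$ for the entrywise product. For a fixed real $n\times n$ matrix $\bA=(a_{ij})$, we study the tails of
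\begin{equation}\label{eq:S}
S=(\bZ_1*\bgamma_1)^\top\bA(\bZ_2*\bgamma_2)-\E(\bZ_1*\bgamma_1)^\top\bA(\bZ_2*\bgamma_2).
\end{equation}
The dense quadratic case is the Hanson--Wright inequality, in the form proved by \citet{RV}. \citet{Zhou} treated sparse quadratic forms, and \citet{PWL21} treated dense bilinear forms. The general case is the main theorem of \citet{PWL23}. Their proof, modeled on Zhou's, bounds the diagonal and off-diagonal tails separately. For the latter, it decouples the sum by a random partition, reduces to normal variables, integrates these out, and removes the selectors by two further rounds of exponential estimates.

Other proofs have since appeared for special cases; see Table~\ref{tab:proofs}. \citet{Dai} recover and extend the sparse quadratic inequality by decoupling, contraction, moment bounds for chaoses and Talagrand's convex concentration inequality. \citet[Appendix B.2]{Chen} deduce the dense bilinear inequality from the quadratic one by decoupling. \citet{Ziemann} avoids decoupling in the dense quadratic case.

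Here we prove the full theorem of \citet{PWL23} from two elementary observations. First, $S$ is affine in the triple formed by the two variables of index $j$ and their centered product. In an exponential moment, this triple can be exchanged for two \emph{independent} sparse normal variables and a constant. Second, conditionally on the new selectors, the exponential moment of the resulting form is at most a determinant that is affine in each selector. Averaging over the selectors then amounts to substituting their means.

\begin{table}[t]
\centering\small
\begin{tabular}{|L{3.4cm}|L{2.9cm}|L{4.5cm}|L{3.6cm}|}
\hline
Proof & Form & Off-diagonal terms & Selectors\\
\hline
\citet{PWL23} & sparse bilinear & decoupling, then normal comparison & two rounds of exponential estimates\\
\hline
\citet{Dai} & sparse quadratic & decoupling, contraction, chaos moment bounds & Talagrand's inequality, twice\\
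\hline
\citet{Chen} & dense bilinear & decoupling, then the quadratic inequality & none\\
\hline
\citet{Ziemann} & dense quadratic & replacement & none\\
\hline
This paper & sparse bilinear & replacement, jointly with the diagonal & an exact identity\\
\hline
\end{tabular}
\caption{Tools used in proofs of the inequality and of its special cases.}
\label{tab:proofs}
\end{table}

Both observations have antecedents. Exchanging variables one at a time is Lindeberg's method. The closest use of it is by \citet{Ziemann}, and \citet{Skorski} also incorporates the diagonal of a dense quadratic form in such an exchange. The normal integral is standard and appears in \citet{RV}. That determinants commute with averaging over independent selectors is known from work on random sampling \citep{Khosoussi,DLM}. What we add is the comparison for a dependent triple, which preserves all three sparsity parameters, and the passage from the normal integral to a determinant that can be averaged exactly.

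Section~\ref{sec:main} states the theorem and the two lemmas behind it. Section~\ref{sec:app} applies the argument to measurement errors, and Section~\ref{sec:disc} contains closing remarks. The entire proof of the main theorem is in Appendix~\ref{app:main}.

\section{Main result}\label{sec:main}

For a real random variable $X$, write
$$
\|X\|_{L^r}=(\E|X|^r)^{1/r},\qquad \|X\|_{\psi_2}=\sup_{r\ge1}\|X\|_{L^r}/\sqrt r .
$$
The operator and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\bD(\bx)$ is the diagonal matrix with diagonal $\bx$. A positive number divided by zero is read as $+\infty$.

\begin{theorem}[\citealp{PWL23}]\label{thm:main}
Let the $2n$ pairs $(Z_{1j},Z_{2j})$ and $(\gamma_{1j},\gamma_{2j})$, $1\le j\le n$, be mutually independent, with arbitrary dependence inside each pair. Suppose that $\E Z_{ij}=0$ and $\|Z_{ij}\|_{\psi_2}\le K_i$, and that the $\gamma_{ij}$ are Bernoulli variables. Put $\pi_{ij}=\E\gamma_{ij}$, $\pi_{12,j}=\E\gamma_{1j}\gamma_{2j}$ and
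$$
\|\bA\|_{F,\pi}^2=\sum_{j}\pi_{12,j}a_{jj}^2+\sum_{i\ne j}\pi_{1i}\pi_{2j}a_{ij}^2 .
$$
Then, for all $t>0$, the variable $S$ in \eqref{eq:S} satisfies
\begin{equation}\label{eq:tail}
{\rm P}\big[|S|>t\big]\le2\exp\left\{-c\min\left(\frac{t^2}{K_1^2K_2^2\|\bA\|_{F,\pi}^2},\ \frac{t}{K_1K_2\|\bA\|_2}\right)\right\},
\end{equation}
where $c>0$ is a numerical constant.
\end{theorem}

\noindent
Our proof gives $c=72^{-2}$. The original statement expresses the independence between the $Z$'s and the $\gamma$'s entry by entry. We have written out the joint independence that its proof uses; Appendix~\ref{app:indep} shows that entrywise independence alone would not suffice.

To state the lemmas, define the centered variables
$$
X_{ij}=\gamma_{ij}Z_{ij},\qquad W_j=X_{1j}X_{2j}-\E X_{1j}X_{2j},\qquad G_{ij}=\xi_{ij}g_{ij}.
$$
Here $\xi_{ij}\sim{\rm Bernoulli}(\pi_{ij})$ and $g_{ij}\sim N(0,1)$, and these $4n$ new variables are independent of one another and of the original ones. The vectors $\bG_i,\bxi_i,\bg_i,\bpi_i$ are formed in the same way as $\bZ_i$.

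\begin{lemma}\label{lem:compare}
Suppose $K_1=K_2=1/6$. For every $j$, all $u_1,u_2\in\mathbb{R}$ and $|a|\le1/3$,
$$
\E\exp(u_1X_{1j}+u_2X_{2j}+aW_j)\le\E\exp(u_1G_{1j}+u_2G_{2j}+\pi_{12,j}a^2).
$$
\end{lemma}

\begin{lemma}\label{lem:det}
For every real $n\times n$ matrix $\bM=(m_{ij})$ with $\|\bM\|_2\le2/3$,
$$
\E\exp(\bG_1^\top\bM\bG_2)\le\exp\Big(\sum_{i,j}\pi_{1i}\pi_{2j}m_{ij}^2\Big).
$$
\end{lemma}

\noindent
Applying Lemma~\ref{lem:compare} at each index and then Lemma~\ref{lem:det} gives $\E e^S\le\exp(\|\bA\|_{F,\pi}^2)$ whenever $K_1=K_2=1/6$ and $\|\bA\|_2\le1/3$. Theorem~\ref{thm:main} follows by scaling and Markov's inequality.

\section{Application to the measurement error case}\label{sec:app}

In testing a cross-covariance matrix, \citet{PWL23} also allow the $\gamma_{ij}$ to be bounded multiplicative errors. Our proof uses the $\gamma_{ij}$ only through their even moments, so it covers this case as well.

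\begin{theorem}\label{thm:bounded}
In Theorem~\ref{thm:main}, replace the Bernoulli assumption by $|\gamma_{ij}|\le B_{ij}$ almost surely, where $B_{ij}>0$, and let $\bB_i=(B_{i1},\ldots,B_{in})^\top$. Then, for all $t>0$,
$$
{\rm P}\big[|S|>t\big]\le2\exp\left\{-c\min\left(\frac{t^2}{K_1^2K_2^2\,\sigma^2},\ \frac{t}{K_1K_2\|\bD(\bB_1)\bA\bD(\bB_2)\|_2}\right)\right\},
$$
where $\sigma^2=\sum_{i,j}a_{ij}^2\,\E\gamma_{1i}^2\gamma_{2j}^2$ and $c=72^{-2}$.
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:bounded}. Theorem~3 in the arXiv version of \citet{PWL23} has $\|\bD(\bB_1)\bA\bD(\bB_2)\|_F^2$ in place of $\sigma^2$, and $\|\bA\|_2$ in the second term. When all $B_{ij}\le1$, it follows from Theorem~\ref{thm:bounded}. For unrestricted $B_{ij}$, the operator norm has to be rescaled. Otherwise, taking $n=1$, $\bA=1$, $Z_{11}=Z_{21}\sim N(0,1)$ and $\gamma_{11}=\gamma_{21}\equiv b\to\infty$ would give sub-Gaussian tails for a chi-squared variable.

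\section{Discussion}\label{sec:disc}

The determinant identity behind Lemma~\ref{lem:det} needs all $2n$ selectors to be independent, which the original selectors need not be. Lemma~\ref{lem:compare} supplies this independence in the same step that supplies normality. The only trace left by the dependence within pairs is the constant $\pi_{12,j}a_{jj}^2$. Thus each lemma accounts for one of the two sums in $\|\bA\|_{F,\pi}^2$. We have chosen the numerical constants to make the proof easy to check and have not tried to optimize them.

\newpage
\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma \ref{lem:compare} (comparison at one index)}

We drop the index $j$. The function $\phi(x)=e^x-1-x$ is convex and nonnegative, and $\phi(x)\le\phi(x)+\phi(-x)=2(\cosh x-1)$. Hence any three centered variables $T_1,T_2,T_3$, however dependent, satisfy
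\begin{equation}\label{eq:cosh}
\E e^{T_1+T_2+T_3}=1+\E\phi(T_1+T_2+T_3)
\le1+\frac23\sum_{i=1}^3(\E\cosh 3T_i-1)
\le\prod_{i=1}^3\E\cosh 3T_i,
\end{equation}
where the last step holds because each factor is at least $1$. Take $(T_1,T_2,T_3)=(u_1X_1,u_2X_2,aW)$. We bound the three factors through their moments of even order $r=2k\ge2$.

Since $\E g_i^r=(2k)!/(2^kk!)\ge(k/2)^k=(\sqrt r/2)^r$ and $K_i=1/6$, we have
$$
\E(3X_i)^r\le\pi_i(\sqrt r/2)^r\le\E G_i^r,\qquad i=1,2.
$$
Summing the power series and using the symmetry of $G_i$ gives $\E\cosh(3u_iX_i)\le\E e^{u_iG_i}$.

By the triangle and Cauchy--Schwarz inequalities,
$$
\|3W\|_{L^r}\le6\|X_1X_2\|_{L^r}\le6\,\pi_{12}^{1/r}\|Z_1\|_{L^{2r}}\|Z_2\|_{L^{2r}}\le\pi_{12}^{1/r}\,r/3 .
$$
As $r^r\le e^rr!$, it follows that
$$
\E\cosh(3aW)\le1+\pi_{12}\sum_{k\ge1}(ea/3)^{2k}\le1+\pi_{12}a^2\le e^{\pi_{12}a^2};
$$
the geometric series has first term at most $8a^2/9$ and ratio at most $1/9$. Insert the three bounds in \eqref{eq:cosh} and use the independence of $G_1$ and $G_2$. \qed

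\subsection{Proof of Lemma \ref{lem:det} (averaging a determinant)}

For $\bx,\by\in[0,1]^n$, put $\bN=\bN(\bx,\by)=\bD(\bx)^{1/2}\bM\bD(\by)^{1/2}$ and $F(\bx,\by)=\det(\bI+\bN\bN^\top)$. The identity $\det(\bI+\boldsymbol{P}\boldsymbol{Q})=\det(\bI+\boldsymbol{Q}\boldsymbol{P})$ gives
$$
F(\bx,\by)=\det\big(\bI+\bD(\bx)\bM\bD(\by)\bM^\top\big)=\det\big(\bI+\bD(\by)\bM^\top\bD(\bx)\bM\big).
$$
The variable $x_i$ enters only row $i$ of the first matrix, and $y_j$ enters only row $j$ of the second. A determinant is linear in each row, so $F$ is affine in each of its $2n$ variables.

Condition on $\bxi_1,\bxi_2$ and take $\bN=\bN(\bxi_1,\bxi_2)$, so that $\bG_1^\top\bM\bG_2=\bg_1^\top\bN\bg_2$. The eigenvalues $\mu_k$ of $\bN\bN^\top$ lie in $[0,4/9]$, where $(1-\mu)(1+\mu)^2=1+\mu(1-\mu-\mu^2)\ge1$. Integrating out $\bg_2$, and then $\bg_1$ in an orthonormal eigenbasis, we get
$$
\E_g\,e^{\bg_1^\top\bN\bg_2}=\E_g\,e^{\bg_1^\top\bN\bN^\top\bg_1/2}
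=\prod_k(1-\mu_k)^{-1/2}\le\prod_k(1+\mu_k)=F(\bxi_1,\bxi_2).
$$
The $\xi_{ij}$ are independent and $F$ is affine in each of them. Therefore
$$
\E e^{\bG_1^\top\bM\bG_2}\le\E F(\bxi_1,\bxi_2)=F(\bpi_1,\bpi_2)
\le e^{\|\bN(\bpi_1,\bpi_2)\|_F^2}=\exp\Big(\sum_{i,j}\pi_{1i}\pi_{2j}m_{ij}^2\Big),
$$
where the second inequality is $1+\mu\le e^\mu$ applied to each eigenvalue. \qed

\subsection{Combining the two lemmas}

We may assume $\bA\ne\boldsymbol{0}$ and $K_1K_2>0$, since otherwise $S=0$. Suppose first that $K_1=K_2=1/6$ and $\|\bA\|_2\le1/3$. Then $|a_{jj}|\le1/3$, and the matrix $\bA_{\rm off}$ obtained by setting the diagonal of $\bA$ to zero has $\|\bA_{\rm off}\|_2\le2/3$. In the expression
$$
S=\sum_{i\ne j}a_{ij}X_{1i}X_{2j}+\sum_ja_{jj}W_j,
$$
replace the triple $(X_{1j},X_{2j},W_j)$ by $(G_{1j},G_{2j},\pi_{12,j}a_{jj})$ for $j=1,\ldots,n$ in turn. The $j$th replacement changes
$$
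R+u_1X_{1j}+u_2X_{2j}+a_{jj}W_j
\quad\text{into}\quad
R+u_1G_{1j}+u_2G_{2j}+\pi_{12,j}a_{jj}^2 .
$$
Here $R,u_1,u_2$ are functions of the other current triples, which are independent of both versions of the $j$th triple. By Lemma~\ref{lem:compare}, applied conditionally on the other triples, the expectation of the exponential does not decrease. After $n$ replacements, Lemma~\ref{lem:det} gives
\begin{equation}\label{eq:mgf}
\E e^S\le\E\exp\Big(\bG_1^\top\bA_{\rm off}\bG_2+\sum_j\pi_{12,j}a_{jj}^2\Big)\le\exp\big(\|\bA\|_{F,\pi}^2\big).
\end{equation}

In general, put
$$
s=\frac{t}{36K_1K_2},\qquad
\lambda=\min\left(\frac{s}{2\|\bA\|_{F,\pi}^2},\ \frac1{3\|\bA\|_2}\right),
$$
and apply \eqref{eq:mgf} to the variables $Z_{ij}/(6K_i)$ and the matrices $\pm\lambda\bA$. By Markov's inequality,
$$
{\rm P}\big[|S|>t\big]\le2e^{-\lambda s+\lambda^2\|\bA\|_{F,\pi}^2}\le2e^{-\lambda s/2}
=2\exp\left\{-\min\left(\frac{s^2}{4\|\bA\|_{F,\pi}^2},\ \frac{s}{6\|\bA\|_2}\right)\right\}.
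$$
This implies \eqref{eq:tail} with $c=72^{-2}$. \qed

\section{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}

Replacing $\gamma_{ij}$ by $\gamma_{ij}/B_{ij}$ and $\bA$ by $\bD(\bB_1)\bA\bD(\bB_2)$ changes neither $S$ nor $\sigma^2$, so we may take all $B_{ij}=1$. Define $\pi_{ij}=\E\gamma_{ij}^2$ and $\pi_{12,j}=\E\gamma_{1j}^2\gamma_{2j}^2$. These numbers lie in $[0,1]$, and $\|\bA\|_{F,\pi}^2=\sigma^2$. In Appendix~\ref{app:main}, the Bernoulli assumption on the $\gamma_{ij}$ was used only through
$$
\E\gamma_{ij}^r\le\pi_{ij},\qquad\E(\gamma_{1j}\gamma_{2j})^r\le\pi_{12,j},\qquad r=2,4,\ldots,
$$
and these inequalities hold when $|\gamma_{ij}|\le1$. The proof therefore applies unchanged, still with $\xi_{ij}\sim{\rm Bernoulli}(\pi_{ij})$. \qed

\section{The independence assumption}\label{app:indep}

The following example shows that it is not enough for every single $Z_{ij}$ to be independent of every single $\gamma_{i'j'}$. Let $\varepsilon$ and all the $Z_{ij}$ be independent symmetric signs, so that we can take $K_1=K_2=1$. Put $\bA=\bI$, $\gamma_{2j}=1$ and $\gamma_{1j}=\mathbf{1}\{Z_{1j}Z_{2j}=\varepsilon\}$. The $\gamma_{1j}$ are independent Bernoulli$(1/2)$ variables, jointly independent of $\varepsilon$, and each of them alone is independent of $(\bZ_1,\bZ_2)$. However, $S=\varepsilon\sum_j\gamma_{1j}$. Thus ${\rm P}[|S|>n/4]\to1$ as $n\to\infty$, whereas the right side of \eqref{eq:tail} at $t=n/4$ is $2e^{-cn/8}$.

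\end{document}
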